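# Sharp Sample Complexity for Random Coverage of the Cube, Uniformly in Dimension, Precision and Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite sample certifies all Lipschitz inequalities on $[0,1]^d$, to a given tolerance, exactly when balls of a corresponding radius $r$ around the sample cover the cube. Lyu (2025) showed that $O(\tilde C\ln(2\tilde C/\delta))$ uniform samples suffice with probability $1-\delta$, where $\tilde C=\lceil\sqrt d/r\rceil^d$. We determine the optimal sample size, with matching upper and lower bounds, simultaneously for all $d$, all $\delta\le1/2$ and all $r\le\rho\sqrt d$, where $\rho<1/\sqrt3$ is fixed. Measured in units of the mean time to cover one vertex, the error is always bounded, and apart from integer rounding it vanishes as $d\to\infty$ or $\delta\to0$. The optimum is smaller than the grid bound by a factor of order at least $3^{d/2}$. In high dimensions we also prove that, with high probability, the cube becomes covered at the very sample that covers its last vertex, provided $r\gg d^{5/2}2^{-d}$. This threshold is sharp.

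## 1 Introduction

Learned certificates, such as the drift functions of Qu et al. (2024), must satisfy an inequality at every point of a continuous domain but can be evaluated only at finitely many points. Let $X_1,X_2,\dots$ be independent and uniform on $Q=[0,1]^d$. We want to know how large $M$ must be so that, with probability at least $1-\delta$,

$$
\sup_{x\in Q}F(x)\le\max_{i\le M}F(X_i)+\varepsilon/2\qquad\text{for every }L\text{-Lipschitz }F. \tag{1}
$$

Uniformity in $F$ allows the certificate to be trained on the sample that checks it.

Put $r=\varepsilon/(2L)$. Lyu (2025, Theorem 1) divides $Q$ into $\tilde C=\lceil\sqrt d/r\rceil^d$ cells of diameter at most $r$ and shows that $O(\tilde C\ln(2\tilde C/\delta))$ samples occupy all of them, which gives (1). For the occupancy event this order is optimal (see Erdős and Rényi, 1961). Occupancy is, however, much stronger than (1). We analyze (1) itself.

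We make three contributions.

- We determine the least $M$ for which (1) holds with probability $1-\delta$, with error constants independent of $d$, $r$ and $\delta$ (Theorem 1 and Corollary 3).
- We approximate the failure probability by a vertex term plus an edge term. The error is relative, so the estimate remains informative arbitrarily far into the tail (Theorem 2).
- We obtain limit laws as $d\to\infty$, and locate the radius above which covering the cube takes exactly as many samples as covering its vertices (Corollary 4).

Section 2 reviews earlier work and Section 3 states the results. Section 4 examines each parameter in turn, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Related Work

The sharp results we know of for the cube fix $d$ and let $r\to0$. Hall (1985) and Janson (1986) found limit laws for coverage without boundary effects. Reznikov and Saff (2016, Proposition 3.9) found the first-order covering radius of a random sample in the cube. Penrose (2023) proved strong laws for convex polytopes, and limit laws for polytopes of dimension two and three. These results do not address growing $d$ or give relative estimates for small failure probabilities.

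Bounds valid for all parameters come from nets. Let $p$ be the volume of the part of $Q$ within distance $r$ of a given vertex. The $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) gives $M=O(p^{-1}(d\ln(1/p)+\ln(1/\delta)))$. A union bound over a fine grid, in the spirit of Rogers (1957), gives

$$
M=O\big(p^{-1}\big(d\ln(d^{3/2}/r)+\ln(1/\delta)\big)\big). \tag{2}
$$

This already improves on occupancy in high dimensions, but it does not have the right order. We replace $d\ln(d^{3/2}/r)$ by $d+\ln(d^{3/2}/r)$ and then identify the constants. For random coverings without boundary in general dimension, see Bürgisser, Cucker and Lotz (2010) and Bukh et al. (2025). Zhigljavsky and Noonan (2020) study partial coverings of high-dimensional cubes and emphasize the cost of covering the vertices.

Our proof borrows three standard devices: Khinchin's representation of monotone densities, the counting of exposed endpoints in one-dimensional coverage (see Hall, 1988), and a covariance bound for associated indicators (Newman, 1980; Boutsikas and Koutras, 2000). We combine them with dimension-free volume estimates on a non-uniform grid.

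## 3 Preliminaries and Main Results

### 3.1 Setting and Standing Assumptions

Let $B(x,r)$ be the closed Euclidean ball, and let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$. Define

$$
T=\min\Big\{M:\ Q\subset\bigcup_{i\le M}B(X_i,r)\Big\},\qquad M^*=\min\{M:\ P(T>M)\le\delta\}.
$$

Statement (1) holds if and only if $T\le M$. Sufficiency is immediate, and necessity follows by taking $F(x)=L\min_{i\le M}|x-X_i|$. So $M^*$ is the exact sample complexity of (1).

Fix $0<\rho<1/\sqrt3$. Throughout,

$$
d\ge1,\qquad 0<r\le\rho\sqrt d,\qquad 0<\delta\le1/2 .
$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho$. The choice $\rho=1/2$ gives absolute constants and includes every radius for which one ball cannot contain $Q$.

Set

$$
p=\operatorname{vol}(Q\cap B(0,r)),\qquad q=-\ln(1-p),\qquad \beta=\frac{d\,\omega_{d-1}}{\omega_d\,r},\qquad \ell=\ln\frac{2^d}{\delta}.
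$$

For $r\le1$ we have $p=\omega_d(r/2)^d$. In general, Hoeffding's inequality and Stirling's formula give

$$
p\le\min(r,e^{-cd}),\qquad q=p(1+O(p)),\qquad \beta\asymp d^{3/2}/r. \tag{3}
$$

Finally, let

$$
\Lambda(t)=\Lambda_0(t)+\Lambda_1(t),\qquad \Lambda_0(t)=2^de^{-t},\qquad \Lambda_1(t)=2^d\beta\,t\,e^{-2t}.
$$

At $t=Mq$, the term $\Lambda_0$ is the expected number of uncovered vertices. The term $\Lambda_1$ accounts for gaps along the edges.

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Sharp sample complexity).** Let $t_*$ be the unique positive solution of $\Lambda(t)=-\ln(1-\delta)$, and let $\Delta=d(\ln\ell)^3/\ell^2$. Then

$$
\left\lceil\frac{t_*-C\Delta}{q}\right\rceil\le M^*\le\left\lceil\frac{t_*+C\Delta}{q}\right\rceil .
$$

Since $d\le2\ell$, the error $\Delta$ is always bounded. It tends to zero, uniformly in $r$, whenever $2^d/\delta\to\infty$.

**Theorem 2 (Failure probability).** If $t=Mq\ge2$ and $\Lambda=\Lambda(t)$, then

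$$
\big|P(T>M)-(1-e^{-\Lambda})\big|\le C\Lambda\left(\frac{d(\ln t)^3}{t^2}+\frac{\Lambda}{2^d}\right).
$$

**Corollary 3 (Closed form).** With $u=\ell+\ln(d^{3/2}/r)$,

$$
M^*=\frac1q\left(\max\Big\{\ell,\ \frac{u+\ln u}{2}\Big\}+O(1)\right).
$$

In particular, $M^*\le C\,3^{-d/2}\,\tilde C\ln(2\tilde C/\delta)$. For $r\le1$, the factor $3^{-d/2}$ can be replaced by $\sqrt d\,(2/(\pi e))^{d/2}$.

**Corollary 4 (High dimensions).** Let $T_0$ be the first time at which all $2^d$ vertices are covered. Suppose that $d\to\infty$ and $d^{5/2}2^{-d}/r\to\zeta\in[0,\infty]$.

1. If $\zeta<\infty$, then for every real $z$,
$$
P(pT-d\ln2\le z)\to\exp\Big(-e^{-z}-\frac{\zeta\ln2}{\sqrt{2\pi}}\,e^{-2z}\Big).
$$
2. If $\zeta=0$, then $P(T=T_0)\to1$. If $\zeta=\infty$, then $P(T=T_0)\to0$.

## 4 Parameter Studies

The comparisons in this section are analytical.

**Dimension.** For fixed $r$ and $\delta$, as $d\to\infty$,

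$$
M^*=p^{-1}\Big(d\ln2-\ln\ln\tfrac1{1-\delta}+o(1)\Big).
$$

The bracket does not depend on the precision. The net bound (2) is too large by a factor of order $\ln d$, and the occupancy bound is too large by an exponential factor.

**Precision.** For fixed $d$ and $\delta$, as $r\to0$, Corollary 3 gives $M^*\sim\ln(1/r)/(2p)$. This agrees with Reznikov and Saff (2016). For large $d$, however, the edge term responsible for this law takes over only below $r\asymp d^{5/2}2^{-d}$.

For the square, Penrose (2023, Theorem 3.2) gives the limiting coverage probability $\exp(-\Lambda-\pi\Lambda^2/16)$ in our notation. Hence the second error term in Theorem 2 cannot be dropped.

**Failure probability.** For fixed $d$ and $r$, and all sufficiently small $\delta$, Theorem 1 confines $M^*$ to two consecutive integers.

**Range of radii.** The constant $1/\sqrt3$ cannot be increased in the limit law of Corollary 4. Let $o$ be the center of $Q$ and $\bar X$ the sample mean. Bounding a minimum by an average gives

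$$
\max_{x\in Q}\min_{i\le M}|X_i-x|^2\le\frac1M\sum_{i\le M}|X_i-o|^2+\|\bar X-o\|_1+\frac d4 .
$$

The right side is a sum of $d$ bounded i.i.d. terms, each of mean at most $1/3+(12M)^{-1/2}$. If $r/\sqrt d$ is a constant greater than $1/\sqrt3$, then $P(T\le M)\to1$ for some fixed $M$. No affine rescaling of $T$ can then have a continuous limit.

## 5 Conclusion and Future Work

The cost of uniform Lipschitz verification on the cube is governed by its vertices and edges, in every dimension and at every confidence level of at least one half. We have not computed the constant $C$, so Theorem 1 is not yet a numerical certificate for a particular small instance. We also do not claim that the factor $(\ln\ell)^3$ is necessary. The critical range $r^2=d/3+o(d)$ and non-uniform sampling are left open.

## Appendix A: Proof of Theorem 2

Write $\sigma=r/\sqrt d\le\rho$. A *box* is a product of closed, possibly degenerate, subintervals of $[0,1]$. For a box $R$, put

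$$
K(R)=\{y\in Q:\ R\subset B(y,r)\},\qquad v(R)=\operatorname{vol}K(R).
$$

Call $R$ *missed* if no sample lies in $K(R)$. A box containing an uncovered point is missed.

The proof rests on two estimates. Thickening a vertex by $\eta\sigma$ in one coordinate reduces $v$ by a fraction $O(\eta^3)$. Moving it inward by the same amount increases $v$ by a fraction of order $\eta$. A grid with suitably enlarged corner cells therefore loses almost nothing in a union bound.

### A.1 Volume estimates

Single out one coordinate, and let $R'$ be a box in the other $d-1$ coordinates. For $s\ge0$ define

$$
f(y')=\max_{z\in R'}|y'-z|^2,\qquad G(s)=\operatorname{vol}_{d-1}\{y'\in[0,1]^{d-1}:\ f(y')+s^2\le r^2\}.
$$

When $d=1$, read $G=\mathbf 1_{[0,r]}$. The function $G$ is nonincreasing and vanishes beyond $r$. By Fubini's theorem,

$$
v(R'\times[x,x+h])=\int_{h/2}^{x+h}G+\int_{h/2}^{1-x}G. \tag{4}
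$$

**Lemma A.1 (Thickening).** If all sides of $R'$ have length at most $\sigma/2$, then

$$
G(s)\ge(1-2s^2/\sigma^2)\,G(0), \tag{5}
$$

$$
v(R'\times[x,x+h])\ge(1-3h/\sigma)\,v(R'\times\{x\}), \tag{6}
$$

$$
v(R'\times[0,h])\ge(1-3h^3/\sigma^3)\,v(R'\times\{0\}). \tag{7}
$$

*Proof.* Put $\tau=2s^2/r^2$. If $\tau\ge1$, then (5) is trivial. Otherwise take $y_0\in R'$, so that $f(y_0)\le r^2/2$. Since $f$ is convex, the homothety with center $y_0$ and ratio $1-\tau$ maps $\{f\le r^2\}$ into $\{f\le r^2-s^2\}$. It also maps the cube into itself. Thus $G(s)\ge(1-\tau)^{d-1}G(0)\ge(1-d\tau)G(0)$, which is (5).

By (4) and (5), $v(R'\times\{x\})\ge\int_0^{\sigma/2}G\ge\sigma G(0)/3$. Also,

$$
v(R'\times\{x\})-v(R'\times[x,x+h])=2\int_0^{h/2}G-\int_x^{x+h}G .
$$

This is at most $hG(0)$, which gives (6). For $x=0$ it is at most $\frac h2(G(0)-G(h))\le h^3G(0)/\sigma^2$, which gives (7). ∎

**Lemma A.2 (Monotone densities).** Let $Y$ have a nonincreasing density on $[0,1]$, with $\mathbb EY^2\le b^2/3$ for some $b>0$. Then $\mathbb EY\le b/2$ and $P(Y\ge1/2)\le b/2$. Moreover, for $0<a\le1/2$,

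$$
P(Y\le a)-P(Y\ge1-a)\ge\frac{a}{a+b}-a .
$$

*Proof.* A nonincreasing density is a mixture of uniform densities on intervals $[0,z]$. So $Y$ has the law of $UZ$, where $U$ is uniform on $[0,1]$ and $Z\in(0,1]$ is independent of $U$. Then $\mathbb EZ^2=3\mathbb EY^2\le b^2$, so $\mathbb EZ\le b$.

The first two claims follow from $\mathbb EY=\mathbb EZ/2$ and $(1-1/(2Z))_+\le Z/2$. For the last, use $P(Y\ge1-a)\le a$ and Jensen's inequality:

$$
P(Y\le a)=\mathbb E\min(1,a/Z)\ge\mathbb E\frac a{a+Z}\ge\frac a{a+b}.\qquad∎
$$

For the next two lemmas, set

$$
\theta=(3\rho^2)^{1/4}<1,\qquad \gamma=1-\theta^2,\qquad m=\lceil\gamma d\rceil,\qquad b=\sqrt3\,\sigma/\theta\le\theta .
$$

These choices ensure that

$$
\frac{r^2}{d-i}\le\frac{b^2}3\quad(0\le i<m),\qquad \min(k,m)\ge\gamma k\quad(0\le k\le d). \tag{8}
$$

**Lemma A.3 (Moving inward).** There is $c_1>0$ with the following property. Let $a=\eta\sigma$ with $0<\eta\le(1-\theta)/2$. If $x\in Q$ has $j$ coordinates in $[r,1-r]$ and $k$ further coordinates in $[a,1-a]$, then

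$$
v(x)\ge2^je^{c_1\eta k}p .
$$

*Proof.* By symmetry, assume $x\in[0,1/2]^d$. By (4),

$$
v(R'\times\{s\})-v(R'\times\{0\})=\int_0^s\big(G(z)-G(1-z)\big)\,dz .
$$

Hence $v$ is nondecreasing in each coordinate on $[0,1/2]$. Formula (4) also shows that $v$ doubles when a coordinate moves from $0$ into $[r,1-r]$. It therefore suffices to treat $j=0$ and $x=x^{(k)}$, where $x^{(k)}$ has its first $k$ coordinates equal to $a$ and the rest equal to $0$.

Let $i<m$, and let $Y$ be uniform on $K(x^{(i)})$. The last $d-i$ coordinates of $Y$ are exchangeable, and their squares sum to at most $r^2$. Thus $\mathbb EY_{i+1}^2\le b^2/3$ by (8). The density of $Y_{i+1}$ is proportional to the corresponding function $G$, so Lemma A.2 gives

$$
\frac{v(x^{(i+1)})}{v(x^{(i)})}=1+P(Y_{i+1}\le a)-P(Y_{i+1}\ge1-a)\ge1+\frac{a(1-a-b)}{a+b}\ge1+c\eta .
$$

The last step uses $1-a-b\ge(1-\theta)/2$ and $a+b\le C\sigma$. Multiply the first $\min(k,m)$ ratios, use monotonicity for the rest, and apply (8). ∎

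**Lemma A.4 (Overlaps).** There is $\kappa=\kappa(\rho)\in(0,1)$ such that any vertices $w,w'$ at Hamming distance $k\ge1$ satisfy

$$
\operatorname{vol}(K(w)\cap K(w'))\le\kappa^kp .
$$

*Proof.* Take $w=0$, and let $w'$ have ones in its first $k$ coordinates. The set $D=K(w)\cap K(w')$ is invariant under the simultaneous reflection $y_i\mapsto1-y_i$ for $i\le k$. Let $Y$ be uniform on $K(0)$, and write $\bar Y_k=(Y_1+\dots+Y_k)/k$. The invariance gives

$$
\operatorname{vol}(D)/p\le2\min\{P(Y_1\ge1/2),\ P(\bar Y_k\ge1/2)\}.
$$

By Lemma A.2, $2P(Y_1\ge1/2)\le\theta$.

Let $i<m$. Given $Y_1,\dots,Y_i$, the remaining coordinates are uniform on the intersection of $[0,1]^{d-i}$ with a ball about the origin of radius at most $r$. By (8) and Lemma A.2, the conditional mean of $Y_{i+1}$ is at most $\theta/2$. With $k'=\min(k,m)$, repeated use of Hoeffding's lemma yields

$$
\mathbb Ee^{s\bar Y_{k'}}\le\exp\big(s\theta/2+s^2/(8k')\big)\qquad(s\ge0).
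$$

Now $\bar Y_k$ is the average of the means over all $k'$-subsets of $\{1,\dots,k\}$. By exchangeability and Jensen's inequality it satisfies the same bound. Hence $P(\bar Y_k\ge1/2)\le e^{-k'(1-\theta)^2/2}\le e^{-ck}$.

Altogether $\operatorname{vol}(D)/p\le\min(\theta,2e^{-ck})$. This is at most $\kappa^k$ for all $k\ge1$ if $\kappa$ is close enough to $1$. ∎

### A.2 Reduction to vertices and edges

Put $\xi=d(\ln t)^3/t^2$ and $\mathcal E=\Lambda(\xi+2^{-d}\Lambda)$. For a large constant $t_0$ and a small constant $c_0$, we may assume

$$
t\ge t_0,\qquad \Lambda\le t^2,\qquad 2^{-d}\Lambda\le c_0. \tag{9}
$$

Indeed, if one of these fails, then $\mathcal E\ge c$ and Theorem 2 is trivial. From (9) we get $2^d\le t^2e^t$. Hence $d\le2t$, and $t^{-2}\le\xi\le2(\ln t)^3/t$.

By Bernoulli's inequality, a set of volume $\alpha p$ with $\alpha\ge1$ contains no sample with probability

$$
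(1-\alpha p)^M\le e^{-\alpha t}. \tag{10}
$$

Set

$$
\eta=\frac{8\ln t}{c_1t},\qquad a=\eta\sigma,\qquad h=\sigma/t,
$$

so that $td\eta^3=O(\xi)$. Divide $[0,1]$ into three kinds of closed intervals.

- The two *end* intervals are $[0,a]$ and $[1-a,1]$.
- If $r<1/6$, at most $2/h$ *deep* intervals of length at most $h$ tile $J=[3r,1-3r]$. Otherwise there are none.
- At most $Cr/h=Ct\sqrt d$ *shallow* intervals of length at most $h$ tile the remainder.

A *cell* is a product of $d$ such intervals. It has type $(j,k)$ if $j$ factors are deep and $k$ are shallow. Each vertex $w$ lies in one cell $R_w$ of type $(0,0)$.

**Lemma A.5 (Cells).** Assume (9).

1. We have $v(R_w)\ge(1-3d\eta^3)p$. The expected number of covered vertices $w$ for which $R_w$ is missed is $O(\mathcal E)$.
2. The expected number of missed cells of type $(1,0)$ is $O(\Lambda_1)$.
3. The expected number of missed cells of types other than $(0,0)$ and $(1,0)$ is $O(\mathcal E)$.

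*Proof.* The volume bound follows from $d$ applications of (7). The expectation in part 1 is then

$$
2^d\big[(1-v(R_w))^M-(1-p)^M\big]\le\Lambda_0\big(e^{Ctd\eta^3}-1\big)=O(\xi\Lambda_0).
$$

Now let $R$ have type $(j,k)\ne(0,0)$. Start from the point of $R$ whose coordinates are $0$ or $1$ in the end factors and the left endpoints in the other factors. Apply Lemma A.3 there, and thicken one coordinate at a time using (6) and (7). Since $1-x\ge e^{-2x}$ on $[0,1/2]$, for large $t_0$ we obtain

$$
\alpha:=\frac{v(R)}p\ge2^j\exp\Big(\frac{8k\ln t}t-6d\eta^3-\frac{6(j+k)}t\Big)\ge\alpha_j\,e^{7k(\ln t)/t},
$$

where $\alpha_j=2^je^{-(6j+1)/t}$. In particular $\alpha\ge1$.

For large $t_0$ we have $\alpha_j\ge6/7$ for all $j$. We also have $\alpha_jt\ge2^jt-52$ for $j\le2$, and $\alpha_j\ge2j$ for $j\ge3$. Therefore

$$
\alpha t\ge\max(1,2j)\,t+6k\ln t-52 .
$$

The number of cells of type $(j,k)$ is at most

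$$
2^d(2d/h)^j(Ctd^{3/2})^k\le2^d(C\beta t)^jt^{3k}.
$$

By (10), the expected number of missed cells of this type is at most

$$
C\Lambda_0t^{-3k}\quad(j=0),\qquad C2^d(C2^{-d}\Lambda_1)^jt^{-3k}\quad(j\ge1).
$$

This proves part 2. If $c_0$ is small, the remaining geometric series sum to $O(\Lambda t^{-3}+2^{-d}\Lambda_1^2)$, which proves part 3. ∎

Let $A_w$ be the event that the vertex $w$ is uncovered. Call the radius *small* if $r\le e^{-t/2}$. For a small radius and the edge $e=\{0\}^{d-1}\times[0,1]$, define

$$
A_e=\{\{0\}^{d-1}\times\{s\}\text{ is missed for some }s\in J\},
$$

$$
A_e^+=\{[0,a]^{d-1}\times\{s\}\text{ is missed for some }s\in J\}.
$$

Then $A_e\subset A_e^+$. Define these events for all $d2^{d-1}$ edges by symmetry.

Let $\mathcal A$ consist of all the $A_w$ and, if the radius is small, all the $A_e$. Define $\mathcal A^+$ in the same way using $A_e^+$. If the radius is not small, then (3) gives

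$$
\Lambda_1/\Lambda_0=\beta te^{-t}\le Ct^{5/2}e^{-t/2}\le t^{-2}, \tag{11}
$$

so $\Lambda_1\le\mathcal E$. If the radius is small, an uncovered point in a cell of type $(1,0)$ forces some $A_e^+$ to occur. In both cases Lemma A.5 yields

$$
P\Big(\bigcup\mathcal A\Big)\le P(T>M)\le P\Big(\bigcup\mathcal A^+\Big)+O(\mathcal E). \tag{12}
$$

### A.3 Poisson samples and a single edge

Write $P_n$ for probabilities when the sample is a Poisson process of intensity $n$ on $Q$. We use the Mecke formula and the Harris–FKG inequality, which states that bounded decreasing functionals of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Chapters 4 and 20).

Suppose that $t\ge t_0$ and $p\le t^{-7}$, and let $n_\pm=M(1\pm t^{-3})$. By (3), $|n_\pm p-t|\le2t^{-2}$ and $M\ge ct^8$. A Poisson variable of mean $n_+$ is below $M$ with probability at most $e^{-cMt^{-6}}$. The same bound holds for one of mean $n_-$ to exceed $M$. Hence every decreasing event $A$ satisfies

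$$
P_{n_+}(A)-e^{-ct^2}\le P(A)\le P_{n_-}(A)+e^{-ct^2}. \tag{13}
$$

For $t\ge t_0$, a small radius implies $p\le t^{-7}$. Neither (13) nor the next lemma assumes a bound on $\Lambda$.

**Lemma A.6 (One edge).** Suppose that $t\ge t_0$, $d\le2t$, $r\le e^{-t/2}$ and $n\in\{n_-,n_+\}$. Put $g=\omega_{d-1}(r/2)^{d-1}$ and $\lambda=nge^{-2np}$. Then $d2^{d-1}\lambda=\Lambda_1(1+O(t^{-2}))$, and

$$
\lambda(1-Ct^{-2}-\lambda)\le P_n(A_e)\le P_n(A_e^+)\le\lambda(1+C\xi),\qquad P_n(A_e)\ge1-C/\lambda .
$$

*Proof.* The identity $g=2p\beta/d$ gives the first claim. It also gives $ng\sigma\asymp t$, and hence $ng\ge t^2$.

Let $R'$ be $\{0\}^{d-1}$ or $[0,a]^{d-1}$. A sample $(y',y_d)$ with $f(y')\le r^2$ lies in $K(R'\times\{s\})$ exactly when $s$ lies in the interval with center $y_d$ and half-length $\sqrt{r^2-f(y')}$. Right endpoints of these intervals occur in $J$ at rate $nG(0)\le ng$, with equality for $R'=\{0\}^{d-1}$. Call a right endpoint *exposed* if it belongs to no other interval.

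*Upper bound.* Take $R'=[0,a]^{d-1}$. If $A_e^+$ occurs, consider the infimum of the points of $J$ lying in no interval. Almost surely, either it is an exposed endpoint, or it is the left end of $J$ and lies in no interval. By (7), $v(R'\times\{s\})\ge2p(1-3d\eta^3)$ for $s\in J$. The Mecke formula gives

$$
P_n(A_e^+)\le(1+ng)\,e^{-2np(1-3d\eta^3)}\le\lambda(1+C\xi).
$$

*Lower bounds.* Take $R'=\{0\}^{d-1}$, and let $N$ count the exposed endpoints in the interior of $J$. Then $N\ge1$ implies $A_e$, and $\mathbb EN=(1-6r)\lambda$.

Suppose that $s$ and $s+z$ are both exposed, with $z>0$. The interval ending at $s+z$ then has half-length less than $z/2$, and such endpoints occur at rate $n(g-G(z/2))$. Moreover, no other sample lies in $K((0,s))\cup K((0,s+z))$. The cross-sections of these two sets perpendicular to the edge are nested, so their union has volume

$$
2p+2\int_0^{z/2}G .
$$

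For $z\ge2r$ this volume is $4p$. By the Mecke formula, such pairs contribute at most $(\mathbb EN)^2$ to $\mathbb EN(N-1)$.

For $z<2r$, (5) shows that the volume is at least $2p+g\min(z,\sigma)/2$, and that $g-G(z/2)\le gz^2/(2\sigma^2)$. These pairs contribute at most

$$
2\lambda\left[\int_0^\infty\frac{ngz^2}{2\sigma^2}e^{-ngz/2}\,dz+2rng\,e^{-ng\sigma/2}\right]
=2\lambda\left[\frac8{(ng\sigma)^2}+2\sqrt d\,(ng\sigma)e^{-ng\sigma/2}\right]\le\frac{C\lambda}{t^2}.
$$

Thus $\mathbb EN(N-1)\le(\mathbb EN)^2+C\lambda t^{-2}$. The first lower bound follows from $P_n(N\ge1)\ge\mathbb EN-\frac12\mathbb EN(N-1)$. The second follows from Chebyshev's inequality, since $\operatorname{Var}N\le C\lambda$. ∎

### A.4 Completion of the proof

Assume (9).

**Case 1: $p>t^{-7}$.** By (3), $2^d\le t^C$ and the radius is not small. So $\mathcal A=\mathcal A^+$ contains only vertex events. Lemma A.4 and (10) give $P(A_w\cap A_{w'})\le e^{-(2-\kappa)t}$ for $w\ne w'$. By Bonferroni's inequalities,

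$$
P\Big(\bigcup\mathcal A\Big)=\Lambda_0\big(1+O(2^de^{-(1-\kappa)t})\big)=\Lambda_0\big(1+O(t^{-2})\big).
$$

By (11), $\Lambda=\Lambda_0(1+O(t^{-2}))$ and $\Lambda\le t^{-2}$. So this probability is $1-e^{-\Lambda}+O(\mathcal E)$, and (12) finishes the case.

**Case 2: $p\le t^{-7}$.** Work under $P_n$ with $n\in\{n_-,n_+\}$. Let $I_1,I_2,\dots$ be the indicators of the events in $\mathcal A$, or of those in $\mathcal A^+$, and put $\pi_i=\mathbb EI_i$. We have $P_n(A_w)=e^{-np}$. Together with Lemma A.6 or (11), this gives

$$
\sum_i\pi_i=\Lambda+O(\mathcal E),\qquad \sum_i\pi_i^2=O(2^{-d}\Lambda^2).
$$

Consequently $\prod_i(1-\pi_i)=e^{-\Lambda}+O(\mathcal E)$.

Let $H_j=\prod_{i<j}(1-I_i)$. The functionals $I_j$, $-H_j$ and $H_j+\sum_{i<j}I_i=\max(1,\sum_{i<j}I_i)$ are all decreasing. The Harris–FKG inequality therefore gives

$$
0\le\operatorname{Cov}(I_j,-H_j)\le\sum_{i<j}\operatorname{Cov}(I_i,I_j).
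$$

Since $\mathbb EH_{j+1}=(1-\pi_j)\mathbb EH_j+\operatorname{Cov}(I_j,-H_j)$, induction yields

$$
0\le P_n(\text{all }I_i=0)-\prod_i(1-\pi_i)\le\sum_{i<j}\operatorname{Cov}(I_i,I_j). \tag{14}
$$

Suppose first that the radius is small. A sample relevant to $A_w$ has every coordinate within $r$ of that of $w$. A sample relevant to $A_e$ or $A_e^+$ has its coordinate along $e$ in $[2r,1-2r]$, and every other coordinate within $r$ of its value on $e$. These regions are pairwise disjoint, so all covariances in (14) vanish.

If the radius is not small, only vertex events are present. By Lemma A.4, two vertices at Hamming distance $k$ have covariance at most

$$
e^{-2np}\big(e^{np\kappa^k}-1\big)\le Ct\kappa^ke^{-2t+t\kappa^k}.
$$

The right side of (14) is then at most

$$
C\Lambda_0\,t\sum_{k=1}^d\binom dk\kappa^ke^{-(1-\kappa^k)t}.
$$

The terms with $\kappa^k>1/t$ have $k\le C\ln t$. As $d\le2t$, they sum to at most $e^{C(\ln t)^2-(1-\kappa)t}$. The other terms sum to at most

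$$
e^{1-t}(1+\kappa)^d\le e^{1-t}(t^2e^t)^{\log_2(1+\kappa)}\le e^{-ct}.
$$

So the right side of (14) is $O(\mathcal E)$.

Under both $P_{n_-}$ and $P_{n_+}$, each of $\bigcup\mathcal A$ and $\bigcup\mathcal A^+$ therefore has probability $1-e^{-\Lambda}+O(\mathcal E)$. Since $\mathcal E\ge e^{-t}t^{-2}$, the error in (13) is also $O(\mathcal E)$. Combining (12) and (13) proves Theorem 2. ∎

## Appendix B: Proof of Theorem 1

Let $\mu=-\ln(1-\delta)$, so that $\delta\le\mu\le2\delta\ln2\le\ln2$. A positive root of $\Lambda(t)=\mu$ exists by continuity. Every such root satisfies

$$
t\ge\ln(2^d/\mu)\ge\max(1,\ell-1/3).
$$

On $[1,\infty)$ we have

$$
-2\le(\ln\Lambda)'\le-1, \tag{15}
$$

so the root is unique. We also use $q\le C$ and $2^{-d}\mu\le2e^{-\ell}\le C\Delta$.

**Upper bound.** Let $s=C_1\Delta$, $M=\lceil(t_*+s)/q\rceil$ and $t=Mq$. If $t_*<2$, then $\ell<7/3$ and $\Delta\ge c$. So for large $C_1$ we always have $t\ge\max(2,\ell-1/3)$.

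By (15), $\Lambda=\Lambda(t)\le\mu e^{-s}$. Theorem 2 gives $P(T>M)\le1-e^{-\Lambda}+C\Delta\Lambda$, with $C$ independent of $C_1$. On the other hand,

$$
\delta-(1-e^{-\Lambda})=e^{-\Lambda}-e^{-\mu}\ge(\mu-\Lambda)/2\ge s\Lambda/2 .
$$

Thus $P(T>M)\le\delta$ once $C_1\ge2C$.

**Lower bound.** For $s>0$ to be chosen, put $M=\lceil(t_*-s)/q\rceil-1$. Then $t=Mq\in[t_*-s-q,\ t_*-s)$. It suffices to show that $P(T>M)>\delta$ for some $s=O(\Delta)$.

*Large $\ell$.* Take $s=C_2\Delta$. Suppose $\ell\ge\ell_0$, where $\ell_0$ is chosen after $C_2$ so that $s\le1$ and $t\ge\ell/2\ge2$. By (15), $\mu(1+s)\le\Lambda(t)\le C\mu$. Theorem 2 and the bound $e^{-2\mu}\ge1/4$ give

$$
P(T>M)\ge1-e^{-\mu(1+s)}-C\Delta\mu\ge\delta+\mu s/4-C\Delta\mu,
$$

with $C$ independent of $C_2$. This exceeds $\delta$ when $C_2>4C$.

*Bounded $\ell$.* If $\ell<\ell_0$, then $d\le2\ell_0$ and $\Delta\ge c$. So we may take $s$ to be a large constant. Let $t_1\ge\max(t_0,\ell_0)$ be another large constant. If $t<t_1$, then $t_*\le C\Delta$ and the claimed lower bound is trivial.

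Otherwise (15) gives $\Lambda(t)\ge e^s\delta$, and hence

$$
\beta te^{-2t}\ge e^{s-\ell_0}-1\ge1 .
$$

It follows that $r\le Cd^{3/2}te^{-2t}\le e^{-t/2}$. So Lemma A.6 applies, with $\lambda\ge c(e^{s-\ell_0}-1)/\ell_0$. By that lemma and (13),

$$
P(T>M)\ge1-C/\lambda-e^{-ct^2}>1/2\ge\delta
$$

when $s$ and $t_1$ are large enough. ∎

## Appendix C: Proofs of the Corollaries

**Proof of Corollary 3.** Let $t'=\max\{\ell,(u+\ln u)/2\}$. Since $1<\ell\le u$, we have $t'>1$ and $u/2\le t'\le u$. By (3),

$$
\Lambda(t')/\delta\asymp e^{\ell-t'}+e^{u+\ln u-2t'}\asymp1 .
$$

Now (15) gives $t_*=t'+O(1)$, and Theorem 1 gives the formula. In particular $M^*\le Cu/p$.

Each of $2^d$, $d$ and $1/\sigma$ is at most $\tilde C=\lceil1/\sigma\rceil^d$. Hence $u=\ln(2^dd/(\sigma\delta))\le3\ln(\tilde C/\delta)$.

To bound $p$, restrict to the cube $[0,\sqrt3\sigma]^d\subset Q$. With $U_i$ independent and uniform on $[0,1]$,

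$$
p\ge(\sqrt3\,\sigma)^d\,P\Big(\sum_{i\le d}U_i^2\le d/3\Big)\ge c\,3^{d/2}/\tilde C .
$$

The last step holds because the probability is positive for each $d$ and tends to $1/2$. For $r\le1$, Stirling's formula gives instead $p\asymp d^{-1/2}(\pi e/2)^{d/2}\sigma^d$. ∎

**Proof of Corollary 4.** Fix $z$ and let $M=\lfloor(d\ln2+z)/p\rfloor$. By (3), $t=Mq=d\ln2+z+o(1)$. Since $\omega_{d-1}/\omega_d\sim\sqrt{d/(2\pi)}$,

$$
\Lambda_0\to e^{-z},\qquad \Lambda_1\to\frac{\zeta\ln2}{\sqrt{2\pi}}\,e^{-2z}.
$$

Part 1 follows from Theorem 2.

Let $\zeta=0$. Then (9) holds for large $d$, and both $\mathcal E$ and $\Lambda_1$ tend to zero. By Lemma A.5, with probability $1-o(1)$, the only cells missed at time $M$ are the cells $R_w$ of uncovered vertices $w$.

For each such $w$, the first later sample in $K(w)$ is uniform on $K(w)$. It falls outside $K(R_w)$ with probability at most $3d\eta^3=o(1)$. The expected number of these vertices is bounded, so $T\le\max(M,T_0)$ with probability $1-o(1)$. Since always $T\ge T_0$,

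$$
\limsup P(T\ne T_0)\le\lim P(T\le M)=\exp(-e^{-z}).
$$

Letting $z\to-\infty$ gives $P(T=T_0)\to1$.

Let $\zeta=\infty$, so that $\Lambda(Mq)\to\infty$. Fix $A>0$. By (15) and $q\to0$, there are integers $M'\ge M$ with $\Lambda(M'q)\to A$. Theorem 2 gives

$$
\liminf P(T>M)\ge\lim P(T>M')=1-e^{-A}.
$$

As $A$ is arbitrary, $P(T>M)\to1$. Meanwhile $P(T_0>M)\le\Lambda_0\to e^{-z}$. Hence $\limsup P(T=T_0)\le e^{-z}$, and letting $z\to\infty$ completes the proof. ∎
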